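# Exact Sublinear-Cost Implementation of Sparsity-Aware Subband Adaptive Filters for Broadband Inputs and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—The $l_1$-penalized normalized subband adaptive filter (NSAF) applies a discontinuous function to all of its $M$ coefficients at every iteration, and its known implementations need order $M$ operations per sample. We give an implementation that, in exact arithmetic, returns the same errors on all data with no added delay. Its expected amortized cost is $O(M^{3/4+\delta})$ per sample for every $\delta>0$. This bound assumes a system of bounded norm, a broadband tapped-delay-line input, a fixed paraunitary filter bank, a nonexpansive step, white Gaussian noise, and an intensity of order at most $M^{-3/2}$. It also covers the adjustable intensity of Yu et al., clipped at that level. The proof has two parts. First, the unpenalized NSAF can be run exactly in $O(\log^2M)$ operations per sample on all data. Second, few coefficients of the penalized filter lie near zero at any time. We prove the latter without assuming independent regressors or Gaussian weight errors. Under the same model and with a constant intensity, polylogarithmic cost suffices for any fixed mean-square accuracy. Finally, an exact implementation with polynomially sublinear cost on all data would give a subquadratic algorithm for the orthogonal vectors problem.

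## 1. Introduction

Echo cancellation calls for long adaptive filters that converge quickly on correlated inputs and exploit the sparsity of the echo path. The NSAF of Lee and Gan [1] addresses the first need, and the zero attractor of Chen, Gu and Hero [2] addresses the second. Choi [3] combined them in the $l_1$-NSAF algorithm. Yu, Zhao, de Lamare and Lu [4] removed a projection from its update, which lowers the cost from about $5M$ to about $3M$ multiplications per sample. They also proposed a rule for adjusting the intensity of the attractor. Their work raises the question of how far the cost of these recursions can be reduced.

For unpenalized filters, block-exact methods reproduce the original outputs at a lower cost. Examples are the fast exact LMS algorithm of Benesty and Duhamel [5], the subsampled-updating algorithms of Maouche and Slock [6], and the block-exact LMS/Newton algorithm [7]. With FFTs and blocks of $b$ samples, this approach costs roughly $(M/b)\log b+b$ operations per sample, which is of order $\sqrt{M\log M}$ for the best $b$. It requires the weight increment to be a combination of shifted regressors. A zero attractor breaks this structure, because each output depends on all past signs of all coefficients. Lazy shrinkage [8] does not help either, since it needs sparse regressors. To our knowledge, no exact sublinear implementation of a zero-attracting filter with a dense input has been published.

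This paper makes four contributions.

1) We implement the NSAF, and hence the NLMS algorithm, exactly and without delay in $O(\log^2M)$ operations in every sampling period, for all data (Theorem 1).

2) We implement the $l_1$-NSAF algorithm and its simplified form exactly. For a bounded system, a broadband input, a paraunitary bank, a nonexpansive step, Gaussian noise and intensity $O(M^{-3/2})$, the expected amortized cost is $O(M^{3/4+\delta})$ (Theorem 3). This is the main result. It extends to the adjustable intensity of [4] after clipping (Corollary 1).

3) Under the same signal model, we bound the expected number of coefficients in a short interval (Theorem 2). Existing analyses obtain such probabilities by assuming independent regressors and Gaussian weight errors [4], [9]. We need neither assumption.

4) In that model, with a constant intensity $O(M^{-3/2})$, any fixed mean-square accuracy is attainable at polylogarithmic cost (Theorem 4). For arbitrary data, we reduce the orthogonal vectors problem to exact implementation (Proposition 2).

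Several ideas are borrowed. The dyadic schedule in Theorem 1 comes from online multiplication and delay-free convolution [10], [11]. Our watch list is analogous to Verlet's neighbor list [12]. Neglecting a drift over a short window to expose a Gaussian term follows Fournier and Printems [13]. Using noise to bound a running time is the principle of smoothed analysis [14].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $M$ is large. The letter $C$ denotes constants independent of $M$ and of the horizon. We write $X\lesssim Y$ for $X\le C(\log M)^C\,Y$.

Section 2 describes the algorithms and their implementation. Section 3 analyzes the cost, and Section 4 treats the adjustable intensity. Section 5 considers approximate implementation and worst-case data. Section 6 concludes.

## 2. Sparsity-aware NSAF algorithms and their implementation

### 2.1 The original algorithms

A fixed bank of $N$ FIR filters splits the input into subband signals $u_i(n)$, $0\le i<N$. Let $d_i(k)$ be the decimated subband desired signals, and put

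$$\mathbf u_i(k)=[u_i(kN),\dots,u_i(kN-M+1)]^T,\qquad e_i(k)=d_i(k)-\mathbf u_i^T(k)\mathbf w(k),$$

$$\mathbf A(k)=\sum_i\frac{\mathbf u_i(k)\mathbf u_i^T(k)}{\|\mathbf u_i(k)\|^2}.$$

The regressors are assumed nonzero. Adaptation starts from $\mathbf w(0)=\mathbf 0$ with the delay line already filled. The unified update of [4, Eq. (12)] is

$$\mathbf w(k+1)=\mathbf w(k)+\mu\sum_i\frac{e_i(k)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}-\beta(k)\big(\mathbf I-\chi\mathbf A(k)\big)f(\mathbf w(k)).\tag{1}$$

Here $f$ acts entrywise and $\chi\in\{0,1\}$. The intensity $\beta(k)\in[0,\beta]$ is determined by the data preceding iteration $k$. For $f=\operatorname{sgn}$, with $\operatorname{sgn}0=0$, the choice $\chi=1$ gives the $l_1$-NSAF algorithm and $\chi=0$ gives the $l_1$-qNSAF algorithm.

We allow any *staircase attractor*. This means that $|f|\le1$, that $xf(x)\ge0$, and that $f$ is constant on each interval of $\mathbb R\setminus\Theta$, where $\Theta$ contains a bounded number of breakpoints. The sign function has $\Theta=\{0\}$. The capped $l_1$ attractor is another example.

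It is convenient to write (1) as

$$\mathbf w(k+1)=\mathbf w(k)+\sum_ic_i(k)\mathbf u_i(k)-\beta(k)f(\mathbf w(k)),\qquad c_i(k)=\frac{\mu e_i(k)+\chi\beta(k)\mathbf u_i^T(k)f(\mathbf w(k))}{\|\mathbf u_i(k)\|^2}.\tag{2}$$

An *exact implementation* returns all $e_i(k)$ before it reads any sample later than $kN$. It may store the weights implicitly. We count exact arithmetic operations and comparisons, so a convolution of length $H$ costs $O(H\log H)$. The subband signals and the norms $\|\mathbf u_i(k)\|^2$ cost $O(1)$ per sample. The sliding maxima $\|\mathbf u_i(k)\|_\infty$ cost $O(\log M)$ per sample with a heap.

### 2.2 Proposed implementation of the linear part

Consider two streams $a(n)$ and $x(n)$ whose past is stored, and a given vector $\mathbf W(0)\in\mathbb R^M$. Let

$$y(n)=\sum_{m=0}^{M-1}W_m(n)a(n-m),\qquad W_m(n+1)=W_m(n)+c(n)x(n-m),\tag{3}$$

where $c(n)$ is revealed only after $y(n)$ has been returned.

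**Theorem 1.** *After an initialization costing $O(M\log M)$, the outputs of (3) can be computed exactly and without delay, using $O(M)$ memory and $O(\log^2M)$ operations in every sampling period. The same holds for the outputs $\mathbf u_i^T(k)\mathbf w(k)$ of any recursion $\mathbf w(k+1)=\mathbf w(k)+\sum_ic_i(k)\mathbf u_i(k)$ with causally supplied coefficients.*

*Proof.* For $H\le M$, define the *summary* $\Omega(z,H)$ to consist of three lists:

$$W_m(z)\quad(0\le m<H),\qquad R_z(l)=\sum_{p=z-M}^{z-1}a(p)x(p-l)\quad(1\le l<H),$$

$$Z_z(j)=\sum_{m=j+1}^{M-1}W_m(z)a(z+j-m)\quad(0\le j<H).$$

It depends only on data preceding time $z$, and $y(z)=Z_z(0)+W_0(z)a(z)$.

*Advancing a summary.* Let $0\le\tau<H$ and $z'=z+\tau$. We show that $\Omega(z',H-\tau)$ can be computed from $\Omega(z,H)$ in $O(H\log H)$ operations. Put $g_m=\sum_{s=z}^{z'-1}c(s)x(s-m)$, also for $m\ge M$. Then $W_m(z')=W_m(z)+g_m$ and

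$$R_{z'}(l)=R_z(l)+\sum_{p=z}^{z'-1}\big[a(p)x(p-l)-a(p-M)x(p-M-l)\big].\tag{4}$$

For $0\le j<H-\tau$ and $t=z'+j$, we have

$$Z_{z'}(j)=Z_z(j+\tau)+\sum_{p=z}^{z'-1}a(p)W_{t-p}(z)+\sum_{s=z}^{z'-1}c(s)R_{z'}(t-s)-\sum_{l=0}^{j}g_{M+l}\,a(t-M-l).\tag{5}$$

Indeed, the first two terms add up to $\sum_{m=j+1}^{M-1}W_m(z)a(t-m)$. Substituting $m=t-p$ in the definition of $R_{z'}$ shows that the third term equals $\sum_{m=j+1}^{M+j}g_ma(t-m)$. The fourth term removes the indices $m\ge M$.

Only the $g_m$ with $0\le m<H$ or $M\le m<M+H$ are needed. These values, (4) and (5) take a bounded number of convolutions of length $O(H)$, which proves the claim.

*Schedule.* Choose $J$ with $M/6<2^J\le M/3$. The initialization computes $\Omega(0,3\cdot2^J)$, which contains every shorter summary at time $0$. For each level $0\le j\le J$ and each positive multiple $z$ of $2^j$, one job computes $\Omega(z,3\cdot2^j)$. Its work is spread evenly over the periods $z,\dots,z+2^j-1$.

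A job at level $J$ obtains the whole vector $\mathbf W(z)$ from $\mathbf W(z-2^J)$ and evaluates the summary from its definition. This costs $O(M\log M)$.

A job at level $j<J$ advances the summary of level $j+1$ at the time

$$z_0=\max\{0,\;2^{j+1}(\lfloor z/2^{j+1}\rfloor-1)\}.$$

That summary is complete by time $z$. It has length $6\cdot2^j$, and $z-z_0\le3\cdot2^j$. The job is therefore feasible and costs $O((j+1)2^j)$.

At time $n\ge1$ we advance $\Omega(n-1,3)$ by one step and return $y(n)$. The work in one period is $O(\sum_{j\le J}(j+1))=O(\log^2M)$. We store a bounded number of summaries per level and $O(M)$ past samples.

For the subband recursion, run one copy of (3) for each pair $(i,i')$. Take $a=u_i$, $x=u_{i'}$, $c(kN)=c_{i'}(k)$, and $c(n)=0$ at other times. Give the initial weights to the copies with $i'=0$, start the others from zero, and sum the outputs over $i'$. ∎

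**Remark 1**: The coefficients may depend nonlinearly on the errors. Theorem 1 therefore also covers the basic sign, M-estimate and correntropy subband filters surveyed in [15].

### 2.3 Proposed implementation of the zero attractor

A coefficient far from $\Theta$ receives the same value of $f$ for many iterations. We follow explicitly only those coefficients that could reach $\Theta$ soon. By (2), no coefficient moves at iteration $k$ by more than

$$\ell(k)=\beta+\sum_i|c_i(k)|\,\|\mathbf u_i(k)\|_\infty .$$

Fix a radius $r\in[1/M,1]$ and divide time into *epochs*. An epoch starts at an iteration $k_0$ at which $\mathbf w(k_0)$ is known explicitly, and proceeds as follows.

1) Set $\mathbf q=f(\mathbf w(k_0))$ and form the *watch list* $S=\{m:\operatorname{dist}(w_m(k_0),\Theta)\le r\}$.

2) Execute the iterations $k\ge k_0$ for which $k-k_0<Mr$ and $\sum_{l=k_0}^{k-1}\ell(l)\le r$, using the representation

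$$\mathbf w(k)=\Big[\mathbf w(k_0)+\sum_{l=k_0}^{k-1}\sum_ic_i(l)\mathbf u_i(l)\Big]-\mathbf q\sum_{l=k_0}^{k-1}\beta(l)-\mathbf z(k),\tag{6}$$

where $\mathbf z(k)=\sum_{l=k_0}^{k-1}\beta(l)[f(\mathbf w(l))-\mathbf q]$. Theorem 1 supplies the products of $\mathbf u_i(k)$ with the bracket in (6) and, with zero coefficients, with $\mathbf q$. Update $w_m(k)$ and $z_m(k)$ directly for $m\in S$ only.

3) At the first iteration not executed, rebuild $\mathbf w$ from (6) by FFT and start a new epoch.

Let $\nu_k(r)$ be the number of coefficients of $\mathbf w(k)$ within distance $r$ of $\Theta$.

**Proposition 1.** *For all data and every staircase attractor, this is an exact implementation of (1). Apart from the computation of $\beta(k)$, its first $K$ iterations cost*

$$O\Big(K\log^2M+\Big[1+\frac K{Mr}+\frac1r\sum_{k<K}\ell(k)\Big]M\log M+\sum_{k<K}\nu_k(2r)\Big).\tag{7}$$

*Proof.* Within an epoch, $\|\mathbf w(k)-\mathbf w(k_0)\|_\infty\le r$. Hence $f(w_m(k))=q_m$ for $m\notin S$, so $f(\mathbf w(k))-\mathbf q$ and $\mathbf z(k+1)$ are supported on $S$. Thus (6) yields $e_i(k)$, $\mathbf u_i^T(k)f(\mathbf w(k))$ and $c_i(k)$ exactly, in $O(\log^2M+|S|)$ operations. The same displacement bound gives $|S|\le\nu_k(2r)$ throughout the epoch.

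Rebuilding the weights and reinitializing cost $O(M\log M)$ per epoch. Every completed epoch either has at least $Mr$ iterations or has $\sum\ell(k)>r$. The bracket in (7) therefore bounds the number of epochs. ∎

Table 1 lists the costs proved in this paper.

Table 1 Operations per input sample for a fixed filter bank.

| Algorithm | Direct form [4] | This paper | Conditions |
|---|---|---|---|
| NLMS, NSAF | $\Theta(M)$ | $O(\log^2M)$, exact | all data |
| $l_1$-NSAF, $l_1$-qNSAF | $\Theta(M)$ | $O(M^{3/4+\delta})$, exact, expected amortized | Assumptions 1–3, bounded system, $\beta=O(M^{-3/2})$ |
| The same, to mean-square accuracy $\varepsilon$ | $\Theta(M)$ | $O(\varepsilon^{-2}\log^CM)$, amortized | as above, constant intensity |

## 3. Complexity analysis

We treat the input as a given deterministic sequence, so expectations refer to the noise. The following assumptions are required for the iterations $0\le k<K$. The step size $\mu>0$ and the numbers $\sigma,\gamma,C_0>0$ are fixed.

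**Assumption 1**: $d_i(k)=\mathbf u_i^T(k)\mathbf w^o+\eta_i(k)$, where the $\eta_i(k)$ are independent $\mathcal N(0,\sigma^2)$ variables. This holds exactly when the measurement noise is white Gaussian and the bank is paraunitary.

**Assumption 2** (nonexpansive step): $\mu\|\mathbf A(k)\|\le2-\gamma$. Since $\|\mathbf A(k)\|\le N$, any $\mu<2/N$ qualifies for every input. For orthogonal subband regressors, any $\mu<2$ qualifies.

**Assumption 3** (broadband input): For some positive integer $\kappa\le(\log M)^{C_0}$:

(a) $\|\mathbf u_i(k)\|^2\ge M/\kappa$ and $\|\mathbf u_i(k)\|_\infty^2\le\kappa$;

(b) $\|\sum_{k\in I}\mathbf A(k)\|\le\kappa$ for every interval $I$ of at most $M$ iterations;

(c) $\sum_{k\in I}A_{mm}(k)\ge1/(\kappa M)$ for every $m$ and every interval $I$ of $\kappa$ iterations.

Condition (b) excludes strong spectral lines, and (c) excludes long silences. Appendix A verifies Assumptions 2 and 3 for stationary Gaussian inputs, including the autoregressive input of [4], under an explicit step-size condition.

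### 3.1 Error energy

**Lemma 1.** *Let $\mathbf A=\mathbf A(k)$ satisfy Assumption 2, and let $\|\mathbf p\|_\infty,\|\mathbf p'\|_\infty\le2$. Then, for every $\mathbf x$,*

$$\|(\mathbf I-\mu\mathbf A)\mathbf x+\beta\mathbf p+\beta\mathbf A\mathbf p'\|^2\le\|\mathbf x\|^2-\tfrac{\gamma\mu}2\mathbf x^T\mathbf A\mathbf x+2\beta\mathbf x^T\mathbf p+C\beta^2M .$$

*Proof.* Assumption 2 gives $\|(\mathbf I-\mu\mathbf A)\mathbf x\|^2\le\|\mathbf x\|^2-\gamma\mu\,\mathbf x^T\mathbf A\mathbf x$. The cross term is

$$2\beta\mathbf x^T\mathbf p+2\beta\mathbf x^T\mathbf A\big[(\mathbf I-\mu\mathbf A)\mathbf p'-\mu\mathbf p\big].$$

Its second part is at most $C\beta\sqrt{M\,\mathbf x^T\mathbf A\mathbf x}\le\frac{\gamma\mu}2\mathbf x^T\mathbf A\mathbf x+C\beta^2M$. The remaining square is at most $C\beta^2M$. ∎

Put $\tilde{\mathbf w}=\mathbf w^o-\mathbf w$ and $\mathbf b(k)=\sum_i\eta_i(k)\mathbf u_i(k)/\|\mathbf u_i(k)\|^2$. Under Assumption 1,

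$$\tilde{\mathbf w}(k+1)=(\mathbf I-\mu\mathbf A(k))\tilde{\mathbf w}(k)-\mu\mathbf b(k)+\beta(k)(\mathbf I-\chi\mathbf A(k))f(\mathbf w(k)).\tag{8}$$

Define the normalized error energy

$$\mathcal E=\frac1K\sum_{k<K}\sum_i\frac{e_i^2(k)}{\|\mathbf u_i(k)\|^2}.$$

We work in the range

$$K\ge M,\qquad\|\mathbf w^o\|\le C_0,\qquad\beta M\le1,\qquad\beta M\|\mathbf w^o\|_1\le C_0.\tag{9}$$

**Lemma 2.** *Under Assumptions 1–3 and (9), $E\{\mathcal E\}\lesssim1/M$. The averages over $k<K$ of $E\{\ell(k)\}$ and $E\{\|\mathbf w(k+1)-\mathbf w(k)\|^2\}$ are also $\lesssim1/M$.*

*Proof.* The vector $\mathbf b(k)$ has mean zero, is independent of the other terms on the right of (8), and satisfies $E\{\|\mathbf b(k)\|^2\}\le N\sigma^2\kappa/M$. Apply Lemma 1 to those other terms, with $\beta\mathbf p=\beta(k)f(\mathbf w(k))$ and $\mathbf p'=-\chi\mathbf p$. Since $xf(x)\ge0$ and $|f|\le1$, we have $\tilde{\mathbf w}^Tf(\mathbf w)\le\|\mathbf w^o\|_1$. Summing over $k$ gives

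$$\frac{\gamma\mu}{2K}\sum_{k<K}E\{\tilde{\mathbf w}^T(k)\mathbf A(k)\tilde{\mathbf w}(k)\}\le\frac{\|\mathbf w^o\|^2}K+2\beta\|\mathbf w^o\|_1+C\beta^2M+\frac{C\kappa}M\lesssim\frac1M .$$

The first claim follows because $e_i=\mathbf u_i^T\tilde{\mathbf w}+\eta_i$.

By Assumption 3(a), $\|\mathbf u_i\|_\infty/\|\mathbf u_i\|\le\kappa/\sqrt M$. Hence

$$\ell(k)\le C\kappa\Big(\beta+\frac1{\sqrt M}\sum_i\frac{|e_i(k)|}{\|\mathbf u_i(k)\|}\Big),\qquad\|\mathbf w(k+1)-\mathbf w(k)\|^2\le C\Big(\beta^2M+\sum_i\frac{e_i^2(k)}{\|\mathbf u_i(k)\|^2}\Big).$$

The other two claims follow from the first and the Cauchy–Schwarz inequality. ∎

### 3.2 Number of coefficients near a breakpoint

The attractor is designed to gather coefficients at zero, and every coefficient near zero adds to the cost (7). We now show that the noise limits this crowding. For $\beta M\le1$, define

$$T=\min\{M,\lfloor(\beta M)^{-2}\rfloor\},\qquad T_k=\min\{k,T\}.$$

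**Theorem 2.** *Let Assumptions 1–3 hold, let $\beta M\le1$, and fix $0<\alpha<1$. For every system $\mathbf w^o$, every $\theta\in\mathbb R$, every $1\le k\le K$ and every $r\ge1/M$,*

$$\frac1M\sum_m\Pr\{|w_m(k)-\theta|\le r\}\lesssim\Big(\frac{Mr}{\sqrt{T_k}}\Big)^{\alpha}.\tag{10}$$

*Proof.* Fix $k$ and $\theta$. Put $s=\sqrt{T_k}/M$, and note that $\beta T_k\le s$. Let $p(x)$ be the left side of (10) at $r=xs$. We must show that $p(x)\lesssim x^\alpha$ for $x\ge T_k^{-1/2}$.

This is trivial if $x\ge1$ or $T_k<\kappa^4$, so we exclude both cases. Set $r=xs$ and $B=\lceil x^{3/2}T_k\rceil$. Then $\kappa\le B\le T_k$ and $B\le2x^{3/2}T_k$.

*Step 1: The last $B$ iterations.* Let $k_0=k-B$. Let $\boldsymbol\Phi_l$ be the product of the matrices $\mathbf I-\mu\mathbf A(j)$ for $j=k-1,\dots,l$, with $\boldsymbol\Phi_k=\mathbf I$. By Assumption 2, $\|\boldsymbol\Phi_l\|\le1$. Iterating (8) gives

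$$\mathbf w(k)-\theta\mathbf 1=\mathbf a+\mathbf g+\boldsymbol\rho,$$

where

$$\mathbf a=\mathbf w^o-\theta\mathbf 1-\boldsymbol\Phi_{k_0}\tilde{\mathbf w}(k_0),\qquad\mathbf g=\mu\sum_{l=k_0}^{k-1}\boldsymbol\Phi_{l+1}\mathbf b(l),$$

and $\boldsymbol\rho$ collects the attractor terms. The vector $\mathbf g$ is centered Gaussian and independent of $\mathbf a$. The vector $\boldsymbol\rho$ may depend on both, but $\|\mathbf I-\chi\mathbf A(l)\|\le N$ gives the sure bound

$$\|\boldsymbol\rho\|\le N\beta B\sqrt M\le2Nx^{3/2}s\sqrt M.\tag{11}$$

*Step 2: The variance of each entry of $\mathbf g$.* Let $\mathbf X_l$ have the $N$ columns $\mathbf u_i(l)/\|\mathbf u_i(l)\|$, and let $\mathbf X=[\mathbf X_{k_0},\dots,\mathbf X_{k-1}]$. Let $\boldsymbol\xi$ stack the vectors $\boldsymbol\xi_l$ with entries $\eta_i(l)/\|\mathbf u_i(l)\|$. The vector $\mathbf g$ is the final value of the recursion

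$$\mathbf g(l+1)=\mathbf g(l)+\mu\mathbf X_l\boldsymbol\epsilon_l,\qquad\boldsymbol\epsilon_l=\boldsymbol\xi_l-\mathbf X_l^T\mathbf g(l),\qquad\mathbf g(k_0)=\mathbf 0.$$

Write $\mathbf X^T\mathbf X=\boldsymbol\Lambda+\mathbf D+\boldsymbol\Lambda^T$, where $\mathbf D$ is block diagonal and $\boldsymbol\Lambda$ is strictly block lower triangular. The recursion says that $(\mathbf I+\mu\boldsymbol\Lambda)\boldsymbol\epsilon=\boldsymbol\xi$. Therefore

$$\mathbf g=\mu\mathbf X(\mathbf I+\mu\boldsymbol\Lambda)^{-1}\boldsymbol\xi.\tag{12}$$

The symmetric part of $\mathbf I+\mu\boldsymbol\Lambda$ is $\mathbf I-\frac\mu2\mathbf D+\frac\mu2\mathbf X^T\mathbf X$, which is at least $\frac\gamma2\mathbf I$ by Assumption 2. Its singular values are therefore at least $\gamma/2$.

For an upper bound, bisect the time interval repeatedly. This writes $\boldsymbol\Lambda$ as a sum of $\lceil\log_2B\rceil$ matrices, each made of submatrices of $\mathbf X^T\mathbf X$ on disjoint rows and disjoint columns. Each has norm at most $\kappa$ by Assumption 3(b). Thus the singular values of $\mathbf I+\mu\boldsymbol\Lambda$ are at most $1+\mu\kappa\lceil\log_2B\rceil$.

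The entries of $\boldsymbol\xi$ are independent, with variances between $\sigma^2/(\kappa M)$ and $\sigma^2\kappa/M$. Row $m$ of $\mathbf X$ has squared norm $\sum_lA_{mm}(l)$. By Assumptions 3(c) and 3(a), this lies between $\lfloor B/\kappa\rfloor/(\kappa M)$ and $NB\kappa^2/M$.

It follows from (12) that the standard deviation $\sigma_m$ of $g_m$ equals $\sqrt B/M$ up to polylogarithmic factors. That is, for every $m$,

$$x^{3/4}s\lesssim\sigma_m\lesssim x^{3/4}s.\tag{13}$$

*Step 3: Comparison with a larger interval.* Let $R=\max\{r,\ (\ln M)\max_m\sigma_m\}$, so that $r\le R\lesssim x^{3/4}s$. Let $G_m$ be the event that $|\rho_m|\le r$ and $|g_m|\le R$. By (11) and the Gaussian tail bound,

$$\frac1M\sum_m\Pr\{G_m^c\}\le\frac{4N^2x^3s^2}{r^2}+\frac CM\le Cx.\tag{14}$$

On $G_m$, the inequality $|w_m(k)-\theta|\le r$ implies both $|a_m+g_m|\le2r$ and $|a_m|\le3R$. Conditionally on $\mathbf a$, the first of these has probability at most $2r/\sigma_m$. Also on $G_m$, the inequality $|a_m|\le3R$ implies $|w_m(k)-\theta|\le5R$. Hence

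$$\Pr\{|w_m(k)-\theta|\le r\}\le\Pr\{G_m^c\}+\frac{2r}{\sigma_m}\Big(\Pr\{|w_m(k)-\theta|\le5R\}+\Pr\{G_m^c\}\Big).$$

Averaging over $m$ and using (13) and (14), we obtain

$$p(x)\lesssim x+x^{1/4}\,p(5R/s),\qquad x\le5R/s\lesssim x^{3/4}.\tag{15}$$

*Step 4: Iteration.* Suppose that $p(y)\lesssim y^{\alpha'}$ for all $y\ge T_k^{-1/2}$, where $0\le\alpha'<1$. Then (15) gives the same statement with the exponent $\frac14+\frac34\alpha'$. The statement is trivial for $\alpha'=0$, so after $j$ steps it holds with the exponent $1-(3/4)^j$. A fixed number of steps exceeds $\alpha$. ∎

**Remark 2**: The proof uses only $|f|\le1$ and $0\le\beta(k)\le\beta$. After rescaling, (10) therefore holds for every bounded attractor, including the reweighted attractor of [4].

### 3.3 Expected cost

**Theorem 3.** *Let $f$ be a staircase attractor, let $\beta(k)=\beta$ and $\chi\in\{0,1\}$, and let Assumptions 1–3 and (9) hold. Run the exact implementation of Section 2.3 with $r=T^{1/4}/M$. For every $\delta>0$, its expected cost per sample, averaged over the $K$ iterations, is*

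$$O\big(M^{3/4+\delta}+M^{1+\delta}\sqrt{\beta M}\big).\tag{16}$$

*In particular, the cost is $O(M^{3/4+\delta})$ when $\beta=O(M^{-3/2})$.*

*Proof.* Take expectations in (7) and divide by $K\ge M$. By Lemma 2, the first two terms are $\lesssim1/r=MT^{-1/4}$.

For the last term, use $\nu_0\le M$ and apply Theorem 2 at each breakpoint. Since $T\le K$, we have $\sum_{1\le k<K}T_k^{-\alpha/2}\le CKT^{-\alpha/2}$. Therefore

$$\frac1K\sum_{k<K}E\{\nu_k(2r)\}\lesssim1+MT^{\alpha/4}T^{-\alpha/2}\lesssim M^{1+(1-\alpha)/4}\,T^{-1/4}.$$

Finally, $T^{-1/4}\le M^{-1/4}+2\sqrt{\beta M}$. Choosing $\alpha$ with $(1-\alpha)/4<\delta$ absorbs the logarithmic factors. ∎

**Remark 3**: For a system of bounded norm and $\beta=O(M^{-3/2})$, the last two conditions in (9) hold automatically with a suitable $C_0$, because $\|\mathbf w^o\|_1\le\sqrt M\|\mathbf w^o\|$. All intensities listed for the $l_1$-NSAF and $l_1$-qNSAF algorithms in [4, Table 4] are below $M^{-3/2}$. More generally, within (9), the cost is polynomially sublinear whenever $\beta\le M^{-1-c}$ for a fixed $c>0$.

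## 4. Adaptation of the intensity parameter

Let $f=\operatorname{sgn}$. The rule of [4, Eqs. (68)–(69)] keeps a second vector $\hat{\mathbf w}(k)$. It equals $\mathbf w(k)$ when $k$ is a multiple of $\lfloor M/N\rfloor$, and $\frac12(\hat{\mathbf w}(k-1)+\mathbf w(k))$ otherwise. We clip that rule at $\beta$:

$$\beta(k)=\min\Big\{\beta,\ \zeta\,\frac{\max\{\|\mathbf w(k)\|_1-\|\hat{\mathbf w}(k)\|_1,\ \delta_{\min}\}}{\|\operatorname{sgn}\mathbf w(k)\|^2}\Big\}.\tag{17}$$

Here $\zeta,\delta_{\min}\ge0$ are given, and $\beta(k)=0$ if $\mathbf w(k)=\mathbf 0$. A direct evaluation of (17) would itself cost order $M$.

**Corollary 1.** *Under Assumptions 1–3 and (9), the algorithm (1) with $f=\operatorname{sgn}$ and the intensity (17) has an exact implementation with expected amortized cost (16).*

*Proof.* At the start of an epoch, add to $S$ every $m$ with $\operatorname{sgn}\hat w_m(k_0)\ne q_m$. Update $\hat w_m(k)$ directly for $m\in S$.

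For $m\notin S$, the number $\hat w_m(k)$ is a convex combination of numbers with sign $q_m\neq0$. Hence, for $\mathbf v=\mathbf w(k)$ and for $\mathbf v=\hat{\mathbf w}(k)$,

$$\|\mathbf v\|_1=\mathbf q^T\mathbf v+\sum_{m\in S}(|v_m|-q_mv_m).$$

The numbers $\|\operatorname{sgn}\mathbf w(k)\|^2$ and $\mathbf q^T\operatorname{sgn}\mathbf w(k)$ differ from $\|\mathbf q\|^2$ by sums over $S$. The scalar $\mathbf q^T\mathbf w(k)$ is updated through (2), using the available products $\mathbf q^T\mathbf u_i(k)$. The scalar $\mathbf q^T\hat{\mathbf w}(k)$ follows the recursion of $\hat{\mathbf w}(k)$. Thus (17) costs $O(1+|S|)$.

At the end of the epoch, (6) shows that $\hat{\mathbf w}$ agrees outside $S$ with a known linear combination of $\hat{\mathbf w}(k_0)$, $\mathbf w(k_0)$, $\mathbf q$ and the regressors of the epoch. It can therefore be rebuilt in $O(M\log M)$ operations.

Lemma 2 and Theorem 2 allow a variable intensity, so only the added indices remain to be counted. Each of them satisfies $|\hat w_m(k_0)-w_m(k_0)|>r$ and is watched for at most $2Mr$ iterations. Their total cost is therefore at most

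$$\frac{CM}r\sum_{k<K}\|\hat{\mathbf w}(k)-\mathbf w(k)\|^2 .$$

By convexity,

$$\|\hat{\mathbf w}(k)-\mathbf w(k)\|^2\le\tfrac12\|\hat{\mathbf w}(k-1)-\mathbf w(k-1)\|^2+\tfrac12\|\mathbf w(k)-\mathbf w(k-1)\|^2 .$$

So the sum is at most $\sum_{k<K}\|\mathbf w(k+1)-\mathbf w(k)\|^2$, whose expectation is $\lesssim K/M$ by Lemma 2. The extra expected cost per iteration is $\lesssim1/r$, which is within (16). ∎

## 5. Approximate implementation and worst-case data

In this section, $f=\operatorname{sgn}$ and $\beta(k)=\beta>0$.

### 5.1 Holding the attractor

Infrequent shrinkage is a familiar device in online learning [8]. We use a form of it to follow the trajectory of (1). For an integer $1\le B\le M$, put $k_B=B\lfloor k/B\rfloor$ and $\mathbf v(0)=\mathbf 0$, and define

$$e_i'(k)=d_i(k)-\mathbf u_i^T(k)\mathbf v(k),\qquad\mathbf v(k+1)=\mathbf v(k)+\mu\sum_i\frac{e_i'(k)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}-\beta\operatorname{sgn}\mathbf v(k_B).\tag{18}$$

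The method of Section 2.3, with epochs of length $B$ and an empty watch list, runs (18) at an amortized cost of $O(\log^2M+(M/B)\log M)$. Let

$$\Delta=\frac1K\sum_{k<K}\sum_i\frac{(e_i(k)-e_i'(k))^2}{\|\mathbf u_i(k)\|^2}.$$

**Theorem 4.** *Under Assumptions 2 and 3(b), for arbitrary desired signals and $\chi\in\{0,1\}$,*

$$\frac{\|\mathbf w(K)-\mathbf v(K)\|^2}K+\Delta\le C\big(\beta\sqrt{\kappa MB\,\mathcal E}+\kappa\beta^2MB\big).\tag{19}$$

*If Assumptions 1–3 and (9) hold and $0<\varepsilon<1$, the errors of (1) can be reproduced with time-averaged mean-square discrepancy at most $\varepsilon$, at an amortized cost $\lesssim1+\beta^2M^3/\varepsilon^2$.*

*Proof.* Let $\mathbf x=\mathbf w(k)-\mathbf v(k)$, $\mathbf s=\operatorname{sgn}\mathbf w(k)$ and $\mathbf q=\operatorname{sgn}\mathbf v(k_B)$. The next value of $\mathbf x$ is

$$(\mathbf I-\mu\mathbf A(k))\mathbf x+\beta(\mathbf q-\mathbf s)+\beta\chi\mathbf A(k)\mathbf s .$$

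Since $\mathbf w^T(k)(\mathbf q-\mathbf s)\le0$ and $\mathbf v^T(k_B)\mathbf q=\|\mathbf v(k_B)\|_1$, we have

$$\mathbf x^T(\mathbf q-\mathbf s)\le\|\mathbf v(k)\|_1-\mathbf v^T(k)\mathbf q\le2\|\mathbf v(k)-\mathbf v(k_B)\|_1 .$$

Summing Lemma 1 over $k$ gives

$$\frac{\|\mathbf w(K)-\mathbf v(K)\|^2}K+\frac{\gamma\mu}2\Delta\le\frac{4\beta}K\sum_{k<K}\|\mathbf v(k)-\mathbf v(k_B)\|_1+C\beta^2M.\tag{20}$$

By Assumption 3(b),

$$\|\mathbf v(k)-\mathbf v(k_B)\|_1\le\mu\Big(\kappa M\sum_{l=k_B}^{k-1}\sum_i\frac{e_i'(l)^2}{\|\mathbf u_i(l)\|^2}\Big)^{1/2}+\beta BM .$$

Each $l$ occurs for at most $B$ values of $k$, and the normalized energy of the $e_i'$ is at most $2\mathcal E+2\Delta$. By the Cauchy–Schwarz inequality, the right side of (20) is therefore at most

$$C\beta\sqrt{\kappa MB}\,\big(\sqrt{\mathcal E}+\sqrt\Delta\big)+C\beta^2MB .$$

The term containing $\sqrt\Delta$ is at most $\frac{\gamma\mu}4\Delta+C\kappa\beta^2MB$. This proves (19).

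For the second claim, combine (19), Lemma 2 and $\|\mathbf u_i(k)\|^2\le\kappa M$. For some polylogarithmic factor $\Gamma\ge1$,

$$\frac1K\sum_{k<K}\sum_iE\{(e_i(k)-e_i'(k))^2\}\le\Gamma\big(\beta M\sqrt B+\beta^2M^2B\big).$$

Take $B=\min\{M,\lfloor(\varepsilon/(2\Gamma\beta M))^2\rfloor\}$. If this integer is positive, both the accuracy and the cost are as stated. If it is zero, then $M\lesssim\beta^2M^3/\varepsilon^2$, and the direct form of (1) meets the bound. ∎

**Remark 4**: For $B=1$, (18) is the $l_1$-qNSAF algorithm and the sum in (20) vanishes. With $\chi=1$ we obtain $\Delta\le C\beta^2M$ under Assumption 2 alone. This gives a deterministic bound on the effect of removing the projection, a step that [4] supports by an approximation and by simulations.

### 5.2 Worst-case data

The orthogonal vectors problem asks whether two lists of $J$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one vector from each list [16]. We know of no algorithm for it with cost $J^{2-\delta}D^{O(1)}$. Several related hardness hypotheses have recently been reported refuted, as summarized in [17]. We therefore claim only a reduction.

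**Proposition 2.** *Consider the $l_1$-qNSAF algorithm with $N=1$, the trivial filter bank, $\mu=1$ and $\beta=M^{-2}$. Suppose that, on all data, its errors $e(0),\dots,e(3M)$ can be computed to within less than $\beta$ in $O(M^{2-\delta})$ operations, where $0<\delta<1$. Then the orthogonal vectors problem can be solved in $O((JD)^{2-\delta})$ operations in the same model.*

*Proof.* Let the lists be $\mathbf a_1,\dots,\mathbf a_J$ and $\mathbf b_1,\dots,\mathbf b_J$. Put $H=2D+2$ and $M=JH$, where we may assume $M\ge12$. Define the input as follows.

- For $n\le0$, let $u(n)=1$.
- For $1\le n\le M$, let $u(n)=2$ if $H$ divides $n$, and $u(n)=1$ otherwise.
- From $n=M+1$ on, cycle through the words $(\mathbf 1+\mathbf b_j,\,1,\,1,\,\mathbf 1+\mathbf b_j)$, $j=1,\dots,J$.

Set $c(0)=8M+\frac12$ and $c(M)=-4M$. For $2M<n\le3M$, let $c(n)$ run through the words

$$(\mathbf a_i,\ -\|\mathbf a_i\|_1-1,\ \|\mathbf a_i\|_1+1,\ -\mathbf a_i),\qquad i=1,\dots,J.$$

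Let $c(n)=0$ at all other times, and put $\mathbf g(n)=\sum_{s<n}c(s)\mathbf u(s)$.

After time $M$, we have $g_m=\frac12$ if $H$ divides $m$, and $g_m=4M+\frac12$ otherwise. Entries of the second kind later change by at most $2J(4D+2)\le4M$, so they remain at least $\frac12$.

During word $i$ of $c$, the $J$ entries of the first kind meet the $J$ input words, one each. The entry that meets word $j$ rises from $\frac12$, drops to $\mathbf a_i^T\mathbf b_j-\frac12$, recovers, and returns to $\frac12$. Thus, for $1\le n\le3M$, all entries of $\mathbf g(n)$ have magnitude at least $\frac12$. A negative entry occurs if and only if an orthogonal pair exists, and then it occurs before time $3M$.

Let $\mathbf v(0)=\mathbf 0$ and $\mathbf v(n)=\mathbf g(n)-\beta(n-1)\mathbf 1$ for $n\ge1$. Since $3M\beta\le\frac14$, the vector $\mathbf v(n)$ has the signs of $\mathbf g(n)$. Define the desired signal

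$$d(n)=\mathbf u^T(n)\mathbf v(n)+c(n)\|\mathbf u(n)\|^2 .$$

By Theorem 1, all its values can be computed in $O(M\log^2M)$ operations.

By induction, $\mathbf w(n)=\mathbf v(n)$ and $e(n)=c(n)\|\mathbf u(n)\|^2$ up to and including the first time $n_*$ at which $\mathbf v$ has a negative entry. If there is no orthogonal pair, these identities hold throughout.

Otherwise, $\mathbf w(n_*+1)-\mathbf v(n_*+1)$ is $2\beta$ times the indicator of a nonempty set. Since $u\ge1$, the next error differs from $c(n_*+1)\|\mathbf u(n_*+1)\|^2$ by at least $2\beta$. The computed errors therefore distinguish the two cases. ∎

## 6. Conclusions

An entrywise zero attractor does not force a cost linear in the filter length. Under Assumptions 1–3, for bounded systems and $\beta=O(M^{-3/2})$, the $l_1$-NSAF and $l_1$-qNSAF algorithms can be run exactly at an expected cost of $O(M^{3/4+\delta})$ per sample. The intensity may be constant or adjusted by the clipped rule (17). With a constant intensity, any fixed mean-square accuracy needs only polylogarithmic cost.

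The bounds for the penalized filters are amortized, since each epoch boundary requires $O(M\log M)$ work. All results are asymptotic and assume exact arithmetic, and we have not studied rounding errors or the filter length at which the method becomes faster in practice. The implementations do not cover the reweighted attractor of [4], which is not piecewise constant. We do not know whether the exponent $3/4$ is optimal.

## Appendix A: Verification of Assumptions 2 and 3

Let $u(n)$ be a centered stationary Gaussian process, independent of the noise, whose spectral density is bounded above and away from zero. Let the bank be paraunitary. Let $\mathbf C_u$ be the matrix of correlation coefficients of $u_0(n),\dots,u_{N-1}(n)$, and suppose that $\mu\|\mathbf C_u\|<2$.

We show that, for $K\le M^{C_0}$, Assumptions 2 and 3 hold with probability at least $1-1/M$. We take $\gamma=(2-\mu\|\mathbf C_u\|)/2$ and $\kappa=\lceil C_1\log M\rceil$, with $C_1$ sufficiently large. Only polynomially many events are involved, so union bounds suffice. Below, $c$ denotes positive constants.

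*Assumptions 2 and 3(a).* By polarization, $\mathbf u_i^T(k)\mathbf u_j(k)$ is a difference of squared norms of Gaussian vectors whose covariances have bounded norm. By Bernstein's inequality, $\mathbf u_i^T(k)\mathbf u_j(k)/M$ deviates from its mean by any fixed amount with probability at most $Ce^{-cM}$. This gives the lower bound on $\|\mathbf u_i(k)\|^2$. It also gives Assumption 2, because $\|\mathbf A(k)\|$ is the norm of the normalized Gram matrix of the $N$ regressors. The bound on $\|\mathbf u_i(k)\|_\infty$ follows from the Gaussian tail.

*Assumption 3(b).* The matrix with columns $\mathbf u_i(k)$, $k\in I$, is a submatrix of a circulant generated by at most $(N+1)M$ consecutive samples of $u_i$. The eigenvalues of that circulant are discrete Fourier coefficients, whose real and imaginary parts are Gaussian with variance $O(M)$. Its squared norm is therefore $O(M\log M)$ with the required probability. Divide by $\|\mathbf u_i(k)\|^2\ge cM$ and sum over $i$.

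*Assumption 3(c).* By paraunitarity and the lower bound on the spectrum, the $N\kappa$ variables $u_i(kN-m)$, $k\in I$, have covariance at least $c\mathbf I$. Their sum of squares $Y$ satisfies

$$\Pr\{Y\le1\}\le e\,E\{e^{-Y}\}\le e\,(1+2c)^{-N\kappa/2}.$$

When $Y>1$, condition (c) follows from $\|\mathbf u_i(k)\|^2\le\kappa M$.

On the exceptional event, an iteration costs at most $O(M\log M)$. Hence Theorem 3 and Corollary 1 also hold for $M\le K\le M^{C_0}$ with the expectation taken over both the input and the noise.
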